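# A Globalization of the Barzilai-Borwein Gradient Method That Alters No Step on Strictly Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grippo and Sciandrone made the Barzilai-Borwein (BB) method globally convergent through a watchdog technique designed to disturb it as little as possible. We show that on convex quadratics the disturbance can be removed altogether, without losing global convergence or worst-case efficiency. We define one algorithm, which needs no information on the problem and has the following properties in exact arithmetic. For every continuously differentiable function, each limit point of the major iterates is stationary and is not a local maximizer. If the function is bounded below and has a Lipschitz gradient, a gradient of norm at most $\varepsilon$ is found with $O(\varepsilon^{-2})$ evaluations, which is the optimal order. On every convex quadratic that is bounded below, the algorithm reproduces the unmodified BB sequence, using no additional gradients and at most three function values per step. If the major iterates converge to a local minimizer near which the function is $C^2$ and satisfies the Polyak-Łojasiewicz inequality, only finitely many backtrackings occur. We also show that no fixed memory and watchdog length give the earlier schemes this behavior on all quadratics.

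**Keywords:** Barzilai-Borwein method, watchdog technique, nonmonotone methods, worst-case complexity, unconstrained optimization

## 1. Introduction

We study the unconstrained problem

$$\min_{x\in R^n} f(x), \tag{1}$$

with $f:R^n\to R$ continuously differentiable. The gradient method of Barzilai and Borwein (BB) [2] generates the points

$$z_{i+1}=z_i-t_i\nabla f(z_i), \tag{2}$$

and obtains $t_i$, for $i\ge1$, from the differences $s=z_i-z_{i-1}$ and $y=\nabla f(z_i)-\nabla f(z_{i-1})$. When $s^Ty>0$, we call *BB stepsize* any number $t_i$ such that

$$\alpha_1\le \frac1{t_i}\le\alpha_2,\qquad\text{where}\quad \alpha_1=\frac{s^Ty}{s^Ts},\quad \alpha_2=\frac{y^Ty}{s^Ty}. \tag{3}$$

This covers the two classical formulae and every rule that alternates or interpolates between them.

For strictly convex quadratics, convergence was proved by Raydan [15] and an R-linear rate by Dai and Liao [9]. Yang and Yuan [17] recently found the sharp asymptotic rate of either formula. For other functions the method can fail, even under strong convexity [3], so it must be globalized. The difficulty is that large increases of $f$ are part of its normal behavior, and a safeguard tends to suppress them even where no safeguard is needed.

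Raydan [16] combined the BB method with the nonmonotone linesearch of [10], which compares a trial value with the largest of the last $M+1$ values of $f$. Grippo and Sciandrone [11] added the watchdog idea of [6]. Their algorithms NMS1 and NMS2 allow up to $N$ tentative steps, and return to the last accepted point if these do not produce a sufficient decrease. Their main result [11, Proposition 1] assumes a compact level set $\mathcal L^0=\{x: f(x)\le f(x^0)\}$, gradient-related directions and a suitable linesearch. It states that every limit point of the major iterates is stationary and is not a local maximizer. For the BB method, the condition on the directions is enforced by fixed upper and lower bounds on the stepsize.

Other work has pursued two separate aims. The first is to interfere less with the BB steps. Dai and Liao [9] deduced from their rate that the nonmonotone linesearch accepts these steps near a nondegenerate minimizer, for a memory long enough for the problem at hand. Adaptive reference values are used in [7], and a bound on the displacement is used in [3] for strongly convex functions. In the linesearch method of Mannel [13], the BB scaling is eventually left untruncated near a point of strong convexity.

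The second aim is to bound the worst-case cost. An $O(\varepsilon^{-2})$ bound for nonmonotone linesearches is proved in [5]. Methods that modify the BB stepsize and avoid linesearches are analyzed in [14, 19] for convex problems, and in [12], with an $O(\varepsilon^{-2})$ bound, for nonconvex ones. To our knowledge, none of these safeguards has been shown to stay inactive on all strictly convex quadratics.

Here we reach both aims with one algorithm. Its only parameters are an arbitrary initial stepsize $\tau>0$ and a constant $\gamma\in(0,1/6)$. Our main result consists of four statements, valid in exact arithmetic for any choice of the stepsizes in (3).

- **(a)** For every continuously differentiable $f$, each limit point of the major iterates is stationary and is not a local maximizer. No fixed bounds are imposed on the BB stepsizes (Proposition 1).
- **(b)** Suppose that $\nabla f$ is $L$-Lipschitz and that $\Delta=f(x^0)-\inf f$ is finite, and let $\Lambda=\max\{2L,1/\tau\}$. Then a gradient of norm at most $\varepsilon$ is found with $O(\Lambda\tau+\Lambda\Delta\varepsilon^{-2})$ gradient evaluations, where the hidden constant depends only on $\gamma$ (Proposition 2).
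- **(c)** On every convex quadratic that is bounded below, whatever its dimension and condition number, no BB step is ever modified or discarded (Proposition 3).
- **(d)** Suppose that the major iterates converge to a local minimizer, possibly nonisolated, near which $f$ is $C^2$ and satisfies the Polyak-Łojasiewicz inequality. Then the algorithm coincides with the BB method after finitely many iterations (Proposition 4).

Statement (a) is the conclusion of [11, Proposition 1], and the improvement is that it holds together with (b), (c) and (d). Tuning the schemes of [11] cannot give (c): for every $M$ and $N$, they interrupt some BB sequence on a strictly convex quadratic (Proposition 5).

The main idea is to limit the *sum of the tentative stepsizes* instead of their number. We prove that on a convex quadratic the BB method always achieves a sufficient decrease by the time this sum reaches 60 times its first term. Fixed bounds on the stepsize are replaced by two tests on function values, which convex quadratics always pass.

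Section 2 defines the algorithm and proves its global convergence. Section 3 bounds its cost, and Section 4 studies the acceptance of the BB steps. Section 5 discusses the limits of the results. Two technical proofs are given in the Appendix.

## 2. A stabilization strategy based on the sum of the stepsizes

As in [11], we distinguish the major iterates $x^k$ from the tentative points $z_0=x^k,z_1,z_2,\dots$ generated within a major iteration. We write $g^k=\nabla f(x^k)$ and $g_i=\nabla f(z_i)$, and we fix $\tau>0$ and $\gamma\in(0,1/6)$.

The Armijo condition [1] for a stepsize $t$ at a point $x$ is

$$f(x-t\nabla f(x))\le f(x)-\gamma t\|\nabla f(x)\|^2. \tag{4}$$

We denote by $t_A(x)$ the largest of the numbers $\tau,\tau/2,\tau/4,\dots$ that satisfies (4). The watchdog test for the tentative point $z_i$ is

$$f(z_i)\le f(z_0)-\gamma\delta_i, \tag{5}$$

where

$$\delta_1=t_0\|g_0\|^2,\qquad \delta_i=\max\{t_1\|g_0\|^2,\ t_0\|g_i\|^2\}\quad\text{for } i\ge2. \tag{6}$$

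A short BB stepsize indicates a large curvature. We use such a stepsize only when a function value confirms this curvature.

**Definition 1.** Let $t$ be a BB stepsize obtained from the pair $(s,y)$. We say that $t$ is *admissible at* $x$ if either $t\ge\tau$ or

$$f(x+u)-f(x)-\nabla f(x)^Tu\ge\frac{\|u\|^2}{4t},\qquad\text{where}\quad u=\tau\|\nabla f(x)\|\frac{y}{\|y\|}. \tag{7}$$

A long first stepsize permits a long run of tentative steps, all of which might be discarded. For this reason, when a major iteration hands a longer BB stepsize to the next one, we check (4) for that stepsize at the *old* major iterate. The point used in this check is stored as $w^{k+1}$. It is used only if the next major iteration fails, and then its function value pays for the lost work.

**Stepsize-Sum Watchdog (SSW) Algorithm**

**Data.** $x^0\in R^n$, $\tau>0$, $\gamma\in(0,1/6)$. Set $t^0=\tau$, $w^0=x^0$, $k=0$.

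**While** $\nabla f(x^k)\ne0$ **do**

> **Step 1.** Set $z_0=x^k$, $t_0=t^k$, $i=0$.
>
> **Step 2.** Compute $z_{i+1}$ by (2) and set $i=i+1$. Let $s=z_i-z_{i-1}$ and $y=g_i-g_{i-1}$. If $s^Ty\le0$, go to Step 5. Otherwise choose a BB stepsize $t_i$.
>
> **Step 3.** If (5) holds, go to Step 4. Otherwise, if $t_0+\dots+t_{i-1}<60\,t_0$ and $t_i$ is admissible at $x^k$, go to Step 2. In the remaining cases go to Step 5.
>
> **Step 4 (acceptance).** Go to Step 5 if $t_i$ is not admissible at $z_i$, or if $t_i>t_0$ and (4) fails for $x=x^k$, $t=t_i$. Otherwise set
> $$x^{k+1}=z_i,\qquad t^{k+1}=t_i,\qquad w^{k+1}=\begin{cases}x^k-t_ig^k&\text{if } t_i>t_0,\\ z_i&\text{if } t_i\le t_0,\end{cases}$$
> and go to Step 6.
>
> **Step 5 (backtracking).** Let $x^{k+1}$ be a point with the least function value among $x^k-t_A(x^k)g^k$ and $w^k$. Set $t^{k+1}=t_A(x^{k+1})$ and $w^{k+1}=x^{k+1}$.
>
> **Step 6.** Set $k=k+1$.

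**end while**

An acceptance does not restart the BB recursion. As long as Step 5 is not executed, the tentative points of consecutive major iterations form one uninterrupted BB sequence.

The first lemma shows that Definition 1 keeps the stepsizes away from zero near nonstationary points.

**Lemma 1.** *Suppose that $\nabla f(\bar x)\neq0$. There are a neighborhood $V$ of $\bar x$ and a number $c\in(0,\tau]$ such that, for all $x\in V$, the number $t_A(x)$ and every stepsize admissible at $x$ are at least $c$.*

**Proof:** Take a compact neighborhood $V$ on which $\|\nabla f\|\ge\epsilon>0$. For $x\in V$, the vectors $u$ in (7) are uniformly bounded and satisfy $\|u\|\ge\tau\epsilon$. The left side of (7) is therefore at most some constant $B>0$, and (7) implies $t\ge\tau^2\epsilon^2/(4B)$.

Since $\nabla f$ is uniformly continuous on compact sets, we have $f(x-t\nabla f(x))=f(x)-t\|\nabla f(x)\|^2+o(t)$ uniformly for $x\in V$. Hence there is $\bar t>0$ such that (4) holds for all $x\in V$ and $0<t\le\bar t$. This gives $t_A(x)\ge\min\{\tau,\bar t/2\}$. $\square$

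**Proposition 1.** *Let $f$ be continuously differentiable. Every major iteration of Algorithm SSW ends after finitely many steps, and $f(x^{k+1})<f(x^k)$. If the sequence $\{x^k\}$ is infinite, each of its limit points is stationary and is not a local maximizer of $f$.*

**Proof:** By Lemma 1, the stepsizes admissible at $x^k$ have a positive lower bound. The bound on their sum at Step 3 therefore allows only finitely many returns to Step 2. Strict decrease follows from (5) in case of acceptance, and from (4) in case of backtracking.

Let $\bar x$ be a limit point. Then $f(x^k)$ decreases strictly to $f(\bar x)$. Every neighborhood of $\bar x$ thus contains points with a larger function value, so $\bar x$ is not a local maximizer.

Suppose that $\nabla f(\bar x)\ne0$. Take $V$ and $c$ from Lemma 1, and let $x^k\in V$. The stepsize $t^k$ equals $\tau$, or equals $t_A(x^k)$, or is admissible at $x^k$, so $t^k\ge c$. If $z_2$ is computed, then $t_1$ is admissible at $x^k$, so $t_1\ge c$ as well. By (4)–(6), both acceptance and backtracking yield

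$$f(x^k)-f(x^{k+1})\ge\gamma c\|g^k\|^2 .$$

Along a subsequence converging to $\bar x$, the left side tends to zero and the right side does not. This is a contradiction. $\square$

Compactness of $\mathcal L^0$ is not needed in this proof. When it holds, it guarantees that limit points exist.

Proposition 1 concerns the major iterates. To control the tentative points too, as in [11, Proposition 2], one can add to Definition 1 the fixed bounds $0<\alpha_\ell\le1/t\le\alpha_u$ used there. The stepsizes and the number of steps in a major iteration are then uniformly bounded. By continuity of $\nabla f$, whenever a subsequence of $\{x^k\}$ converges, the corresponding tentative points converge to the same stationary point. Propositions 1 and 2 hold for this variant with the same proofs, while Proposition 3 then requires the nonzero eigenvalues to lie in $[\alpha_\ell,\alpha_u]$. No such bounds are imposed in what follows.

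## 3. Worst-case complexity

In this section we make the following assumption.

**Assumption 1.** The gradient of $f$ is Lipschitz continuous on $R^n$ with constant $L>0$, and $f_{\rm low}=\inf f$ is finite.

We set $\Delta=f(x^0)-f_{\rm low}$ and $\Lambda=\max\{2L,1/\tau\}$. The next lemma bounds the cost of iteration $k$ by a multiple of $t^k$. It also provides a decrease proportional to $t^k$, even when the tentative points are discarded.

**Lemma 2.** *Under Assumption 1, every major iteration $k$ has the following properties:*

*(i) $t^k\ge1/\Lambda$, and the iteration uses at most $62\Lambda t^k$ gradient evaluations;*

*(ii) if $k\ge1$, then $\gamma t^k\min\{\|g^{k-1}\|,\|g^k\|\}^2\le\Delta$;*

*(iii) if $k\ge1$, then $\gamma t^k\min\{\|g^{k-1}\|,\|g^k\|,\|g^{k+1}\|\}^2\le f(x^{k-1})-f(x^{k+1})$.*

**Proof:** The left side of (7) is at most $L\|u\|^2/2$, and (4) holds for all $t\le1/L$. Hence all admissible stepsizes and all values of $t_A$ are at least $1/\Lambda$.

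Let $i$ be the last inner index of iteration $k$. If $i\ge2$, then $t_1+\dots+t_{i-2}<59t_0$. In every case, therefore, $i\le2+59\Lambda t^k$. The iteration uses at most $i+1\le62\Lambda t^k$ gradients, which proves (i).

By (5) and (6), every iteration $k$ that ends with an acceptance satisfies

$$f(x^k)-f(x^{k+1})\ge\gamma t^k\min\{\|g^k\|,\|g^{k+1}\|\}^2. \tag{8}$$

For $k\ge1$, define a point $v^k$ as follows:

- if iteration $k-1$ backtracked, then $t^k=t_A(x^k)$, and we set $v^k=x^k-t^kg^k$;
- if it ended with an acceptance and $t^k\le t^{k-1}$, we set $v^k=x^k$;
- if it ended with an acceptance and $t^k>t^{k-1}$, we set $v^k=w^k$.

Using respectively (4), inequality (8) for iteration $k-1$, and the test at Step 4, we obtain

$$f(v^k)\le f(x^{k-1})-\gamma t^k\min\{\|g^{k-1}\|,\|g^k\|\}^2. \tag{9}$$

This proves (ii). If iteration $k$ backtracks, then $f(x^{k+1})\le f(v^k)$ in all three cases, and (iii) follows from (9). Otherwise (iii) follows from (8). $\square$

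**Proposition 2.** *Let Assumption 1 hold and let $\varepsilon>0$.*

*(i) Algorithm SSW finds a point $x^K$ with $\|\nabla f(x^K)\|\le\varepsilon$ using at most*

$$1+62\Lambda\tau+\frac{186\,\Lambda\Delta}{\gamma\,\varepsilon^2} \tag{10}$$

*gradient evaluations.*

*(ii) Suppose also that $2\mu(f(x)-f_{\rm low})\le\|\nabla f(x)\|^2$ on $\mathcal L^0$ for some $\mu\in(0,1/\tau]$, and that $\varepsilon<\Delta$. Then the algorithm finds a point $x^K$ with $f(x^K)-f_{\rm low}\le\varepsilon$ using at most*

$$1+\frac{62\Lambda}{\gamma\mu}\Big(1+2\ln\frac\Delta\varepsilon\Big)$$

*gradient evaluations.*

*In both cases, the number of function evaluations is at most $5+2\log_2(\Lambda\tau)$ times the number of gradient evaluations.*

**Proof:** By Lemma 2(i), computing $x^K$ and $g^K$ takes at most $1+62\Lambda\sum_{k<K}t^k$ gradients.

Let $K\ge1$ be such that $\|g^k\|>\varepsilon$ for all $k<K$. Summing Lemma 2(iii) gives $\sum_{k=1}^{K-2}t^k\le2\Delta/(\gamma\varepsilon^2)$. If $K\ge2$, Lemma 2(ii) gives $t^{K-1}\le\Delta/(\gamma\varepsilon^2)$. Hence

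$$\sum_{k<K}t^k\le\tau+\frac{3\Delta}{\gamma\varepsilon^2}.$$

Since $t^k\ge1/\Lambda$, there is a first index $K$ with $\|g^K\|\le\varepsilon$, and (i) follows.

To prove (ii), put $e_k=f(x^k)-f_{\rm low}$. We claim that $2\gamma\mu t^k\le1$ for every $k$. This is clear when $t^k\le\tau$, and it follows by induction when $t^k\le t^{k-1}$. In the remaining case, Step 4 gives

$$\gamma t^k\|g^{k-1}\|^2\le e_{k-1}\le\|g^{k-1}\|^2/(2\mu),$$

which proves the claim.

Now let $e_k>\varepsilon$ for all $k<K$. Lemma 2(iii) gives $e_{k-1}\ge(1+2\gamma\mu t^k)e_{k+1}$. Since $\ln(1+a)\ge a/2$ on $[0,1]$, we get $\gamma\mu t^k\le\ln(e_{k-1}/e_{k+1})$ for $1\le k\le K-2$. Adding these inequalities and the bounds on $t^0$ and $t^{K-1}$, we obtain

$$\gamma\mu\sum_{k<K}t^k\le1+2\ln(\Delta/\varepsilon),$$

and (ii) follows as before.

Finally, a major iteration with $i$ inner steps uses at least $i$ gradients. It uses at most $2i+1$ function values in Steps 3 and 4. Each of the two searches at Step 5 uses at most $1+\log_2(\Lambda\tau)$ function values. This gives the last assertion. $\square$

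In sufficiently high dimension, every algorithm needs a number of evaluations of order at least $L\Delta\varepsilon^{-2}$ on some function satisfying Assumption 1 [4]. For $\tau\ge1/(2L)$, the last term of (10) matches this lower bound up to a factor that depends only on $\gamma$.

## 4. Acceptance of the BB steps

So far the values 60 and $1/6$ have played no special role. They come from the next lemma, whose proof is in the Appendix.

**Lemma 3.** *Let $q$ be a quadratic function with positive semidefinite Hessian $A$. Let $J\ge1$, let $t_0,\dots,t_J$ be positive numbers, and let $z_{j+1}=z_j-t_jg_j$, where $g_j=\nabla q(z_j)$ and $g_0\ne0$. Suppose that*

$$t_{j+1}\,g_j^TAg_j\le\|g_j\|^2,\qquad j=0,\dots,J-1, \tag{11}$$

*and that, with $\delta_j$ defined by (6),*

$$q(z_0)-q(z_j)<\delta_j/6,\qquad j=1,\dots,J. \tag{12}$$

*Then:*

*(i) $t_0\,g_j^TAg_j>\|g_j\|^2$ for $j=0,\dots,J$, and in particular $g_j\neq0$;*

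*(ii) $t_0+\dots+t_{J-1}<60\,t_0$.*

On a quadratic, (11) is the inequality $\alpha_1\le1/t_{j+1}$, so all BB stepsizes satisfy it. Moreover, since $\gamma<1/6$, a point that fails the watchdog test satisfies (12).

**Proposition 3.** *Let $f$ be a convex quadratic function that is bounded below. For all $x^0\in R^n$, $\tau>0$ and $\gamma\in(0,1/6)$, Algorithm SSW never executes Step 5. The points at which it evaluates the gradient are exactly those of the BB method (2), (3) started at $x^0$ with stepsize $\tau$. It uses at most three function values per step.*

**Proof:** Let $A$ be the Hessian. We exclude each way of reaching Step 5 at an inner index $i$.

Since $f$ is bounded below, all gradients belong to the range of $A$. We have $g_{i-1}\ne0$. This is clear for $i=1$, and for $i\ge2$ it follows from Lemma 3(i) with $J=i-1$. Therefore $s^Ty=s^TAs>0$ at Step 2.

The Cauchy-Schwarz inequality $(s^TA^2s)^2\le(s^TAs)(s^TA^3s)$ gives

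$$\frac{y^TAy}{y^Ty}\ge\alpha_2\ge\frac1{t_i}. \tag{13}$$

The left side of (7) equals $u^TAu/2$, which is at least $\|u\|^2/(2t_i)$ by (13). Thus $t_i$ is admissible at every point.

If $z_i$ fails (5), Lemma 3(ii) with $J=i$ shows that Step 3 returns to Step 2.

It remains to examine the Armijo test at Step 4. If $i\ge2$, Lemma 3(i) with $J=i-1$ gives

$$t_i\le\frac{\|g_{i-1}\|^2}{g_{i-1}^TAg_{i-1}}<t_0,$$

so the test is not required. If $i=1$, then (11) gives

$$f(z_0)-f(z_0-t_1g_0)=t_1\|g_0\|^2-\tfrac12t_1^2\,g_0^TAg_0\ge\tfrac12t_1\|g_0\|^2, \tag{14}$$

so the test is passed. Finally, each step uses at most one new function value in each of (4), (5) and (7). $\square$

In particular, on these quadratics the gradient counts of Proposition 2 apply to the unmodified BB method.

The inequalities just used leave some margin, so they survive small perturbations of the quadratic. We exploit this by comparing the iterates with those of a quadratic model over a bounded number of steps, a device also used in [8, 9, 17].

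**Proposition 4.** *Suppose that Algorithm SSW generates an infinite sequence $\{x^k\}$ converging to a local minimizer $x^*$. Suppose that, in a neighborhood of $x^*$, the function $f$ is twice continuously differentiable and satisfies*

$$2\mu\,(f(x)-f(x^*))\le\|\nabla f(x)\|^2 \tag{15}$$

*for some $\mu>0$. Then Step 5 is executed only finitely many times.*

**Proof:** Let $A=\nabla^2f(x^*)$, which is positive semidefinite, and let $b=\|A\|+\mu$. Choose an interval $I=[t_-,t_+]\subset(0,\infty)$ containing $\tau$, $1/(2b)$ and $2/\mu$. The gradient is $b$-Lipschitz near $x^*$, so $t_A(x)\in I$ for all $x$ close to $x^*$.

We first examine one step near $x^*$. Let $z\to x^*$ with $g=\nabla f(z)\ne0$. Taylor's formula gives

$$f(x^*)\le f(z-g/\mu)=f(z)-\frac{\|g\|^2}{\mu}+\frac{g^TAg}{2\mu^2}+o(\|g\|^2).$$

Together with (15), this implies $g^TAg\ge(\mu-o(1))\|g\|^2$. For a step $s=-tg$ with $t\in I$ we have $y=As+o(\|s\|)$. Hence $s^Ty>0$ and, as in (13),

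$$\mu-o(1)\le\alpha_1\le\alpha_2\le\frac{y^TAy}{y^Ty}+o(1)\le\|A\|+o(1).$$

Moreover, the left side of (7) is $u^TAu/2+o(\|u\|^2)$ as $x\to x^*$. It follows that, when $z$ and $x$ are close enough to $x^*$, every BB stepsize obtained from $(s,y)$ belongs to $I$ and is admissible at $x$.

Next, let $k$ be large and suppose that $t^k\in I$. As long as the stepsizes remain in $I$, Step 3 keeps the inner index at most $2+59t_+/t_-$. Local Lipschitz continuity of $\nabla f$ then gives $\|z_j-x^k\|=O(\|g^k\|)$, uniformly in $k$. By induction on $j$, the preceding paragraph applies to every step taken from a nonstationary $z_j$. Thus all BB stepsizes computed in iteration $k$ lie in $I$ and pass the admissibility tests. Whichever way the iteration ends, we have $t^{k+1}\in I$.

Assume now that Step 5 is executed infinitely often. A late backtracking produces a stepsize in $I$, so $t^k\in I$ for all large $k$. Each late backtracking, at inner index $i$ say, must then have one of three causes:

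1. $i\ge2$ and $g_{i-1}=0$;
2. $z_i$ fails (5) and $t_0+\dots+t_{i-1}\ge60t_0$;
3. $t_i>t_0$ and (4) fails for $x=x^k$, $t=t_i$.

Pass to a subsequence of these iterations on which $i$ and the cause are fixed, all computed stepsizes converge in $I$, and $g^k/\|g^k\|$ converges to a unit vector $\hat g$. Denote the limit stepsizes by $\hat t_j$, and define

$$q(d)=\hat g^Td+\tfrac12d^TAd,\qquad \hat z_0=0,\qquad \hat g_j=\nabla q(\hat z_j),\qquad \hat z_{j+1}=\hat z_j-\hat t_j\hat g_j .$$

Taylor's formula at $x^k$ and induction on $j$ give, for $j\le i$,

$$\frac{z_j-x^k}{\|g^k\|}\to\hat z_j,\qquad\frac{g_j}{\|g^k\|}\to\hat g_j,\qquad\frac{f(z_j)-f(x^k)}{\|g^k\|^2}\to q(\hat z_j).$$

The inequality $t_{j+1}\alpha_1\le1$ gives $\hat t_{j+1}\hat g_j^TA\hat g_j\le\|\hat g_j\|^2$ in the limit, whenever $\hat t_{j+1}$ is defined. Let $\hat\delta_j>0$ be the numbers (6) for the limit sequence. If $z_j$ fails (5) along the subsequence, then

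$$q(0)-q(\hat z_j)\le\gamma\hat\delta_j<\hat\delta_j/6 .$$

Hence Lemma 3 applies to the limit sequence with $J=i$ in case 2, and with $J=i-1$ in the other cases when $i\ge2$.

Case 1 gives $\hat g_{i-1}=0$, which contradicts Lemma 3(i). Case 2 contradicts Lemma 3(ii). In case 3 with $i\ge2$, Lemma 3(i) yields $\hat t_i<\hat t_0$, whereas $t_i>t_0$ along the subsequence. In case 3 with $i=1$, the failure of (4) gives $q(0)-q(-\hat t_1\hat g)\le\gamma\hat t_1$, which contradicts (14) applied to $q$. All cases are impossible, and the proof is complete. $\square$

Inequality (15) holds when $\nabla^2f(x^*)$ is positive definite, and it also allows nonisolated minimizers. If $f$ is $C^2$ and strongly convex, Proposition 1 shows that every infinite sequence $\{x^k\}$ converges to the minimizer. For such functions, the number of backtrackings is therefore finite from every starting point.

We finally show that no fixed bound on the number of tentative steps can replace the bound on the sum of the stepsizes. The proof is in the Appendix.

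**Proposition 5.** *For every integer $N\ge1$ there are a strictly convex quadratic $f$ on $R^{N+2}$ and a point $z_0$ with the following property. The BB method with $t_i=1/\alpha_1$, started at $z_0$ with an exact linesearch step, satisfies $f(z_j)>f(z_0)$ for $j=2,\dots,N+1$.*

Algorithms NMS1 and NMS2 of [11] accept only points of $\mathcal L^0$, and allow at most $N$ steps from one accepted point to the next. They must therefore interrupt this sequence, whatever the memory $M$ and the forcing function. The linesearch of [16] interrupts it no later than at $z_2$.

## 5. Concluding remarks

The BB method can be made globally convergent on continuously differentiable functions without changing any of its steps on convex quadratics that are bounded below. Under Assumption 1, the same algorithm has the optimal worst-case order $\varepsilon^{-2}$. Neither a memory of past function values nor fixed bounds on the stepsize are needed.

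These gains have a cost. On quadratics the algorithm may use three function values per gradient, while Algorithm NMS1 of [11] can use fewer than one. The analysis covers gradient steps only, whereas [11] allows general local directions. Without fixed stepsize bounds, Proposition 1 makes no claim on the tentative points. The constant 60 has not been optimized, and we report no numerical experiments, so the practical value of the strategy remains to be assessed.

## Appendix

### Proof of Lemma 3

Replacing $q$ by $t_0q$ and each $t_j$ by $t_j/t_0$, we may assume that $t_0=1$. Let $\nu$ be the measure that assigns to each eigenvalue of $A$ the squared norm of the projection of $g_0$ on its eigenspace. Define the polynomials

$$P_j(\lambda)=\prod_{l<j}(1-t_l\lambda),\qquad R_j(\lambda)=\frac{1-P_j(\lambda)^2}{\lambda},$$

and put $G_j=\|g_j\|^2$ and $D_j=q(z_0)-q(z_j)$. When $g_j\ne0$, put also $\rho_j=g_j^TAg_j/G_j$. Since $g_j=P_j(A)g_0$, we have

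$$G_j=\int P_j^2\,d\nu,\qquad g_j^TAg_j=\int\lambda P_j^2\,d\nu,\qquad 2D_j=\int R_j\,d\nu .$$

The last identity follows by summing $2(q(z_l)-q(z_{l+1}))=\int(2t_l-t_l^2\lambda)P_l^2\,d\nu$ over $l<j$.

*Proof of assertion (i).* By (12), $D_1=G_0(1-\rho_0/2)<G_0/6$. Thus $\rho_0>5/3$, which proves (i) for $j=0$. Let $1\le j\le J$, and suppose that (i) holds for all smaller indices. Then (11) gives $t_l\le1$ for all $l\le j$. Write $P_j=(1-\lambda)Q$, where $Q^2\le1$ on $[0,2]$.

On $[0,2]$ we have $1-P_j^2\ge Q^2\lambda(2-\lambda)\ge P_j^2\lambda(2-\lambda)$. For $\lambda>2$ we have $R_j\ge-P_j^2/2$. Hence $R_j\ge(2-5\lambda/4)P_j^2$ for all $\lambda\ge0$, and integration gives

$$2D_j\ge2G_j-\tfrac54\,g_j^TAg_j. \tag{16}$$

It is therefore enough to prove that $D_j<3G_j/8$.

For $j=1$, Jensen's inequality gives $G_1\ge(1-\rho_0)^2G_0>4G_0/9$. Therefore $D_1<G_0/6<3G_1/8$.

For $j\ge2$, let $\chi(\lambda)=2-\lambda$ on $[0,1]$ and $\chi(\lambda)=1/\lambda$ for $\lambda>1$. This function is convex. On $[0,1]$ we have $R_j\ge\chi$, because $P_j^2\le(1-\lambda)^2$. For $\lambda>1$ we have $R_j+P_j^2\ge1/\lambda$. Jensen's inequality and (11) then give

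$$2D_j+G_j\ge\int\chi\,d\nu\ge G_0/\rho_0\ge t_1G_0 .$$

If $D_j\ge G_j/4$, it would follow that $6D_j\ge\max\{t_1G_0,G_j\}=\delta_j$, contrary to (12). So

$$D_j<G_j/4\qquad\text{for } j\ge2. \tag{17}$$

This completes the induction. It also shows that $t_l\le1$ for all $l\le J$, and that (17) holds for $2\le j\le J$.

*A weighted estimate.* Let $m=m(\lambda)=\max\{1,\lambda\}$. We claim that

$$\int\frac1{m^2}\sum_{l<j}t_lP_l^2\,d\nu\le4D_j+2G_j,\qquad j=1,\dots,J. \tag{18}$$

The proof telescopes a weighted sum of squared gradient components. A different Lyapunov function for the BB method, built from the two extreme components, is given in [18].

Let $t,t'\in(0,1]$ and $\lambda\ge0$, and set $u=\lambda t$, $v=\lambda t'$ and $\eta=\max\{t,t'-t\}\le1$. We first check that

$$t'(1-v)\big[(1-u)^2-\eta^2m^2\big]\ge-t/2. \tag{19}$$

If $v\le1$ and the bracket is at least $-2u$, then the left side is at least $-2tv(1-v)\ge-t/2$, and (19) holds. There are three cases.

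- If $\lambda\le1$, then $v\le1$ and $\eta m\le1$, so the preceding remark applies.
- If $\lambda>1$ and $t'\le2t$, then $\eta m=u$ and the bracket equals $1-2u$. For $v\le1$ the remark applies again. For $v>1$ we have $2u\ge v>1$, so the left side of (19) is positive.
- If $\lambda>1$ and $t'>2t$, then $\eta m=v-u$. The left side of (19) equals $t'(1-v)^2(1+v-2u)$, which is nonnegative.

For $\lambda>0$, define

$$h(u)=1-u+u^2,\qquad V_l=\frac{P_l^2\,h(\lambda t_l)}{\lambda m^2}.$$

We use the identity $h(u)-(1-u)^2h(v)=u+(1-u)^2v(1-v)$ with $t=t_l$ and $t'=t_{l+1}$. Together with (19), it gives

$$V_l-V_{l+1}=\frac{P_l^2}{m^2}\big[t+(1-u)^2t'(1-v)\big]\ge\frac{t_lP_l^2}{2m^2}+\eta_l^2t_{l+1}(1-\lambda t_{l+1})P_l^2,$$

where $\eta_l=\max\{t_l,t_{l+1}-t_l\}$ does not depend on $\lambda$.

Since $h(\lambda)\le m^2$, we have $V_0\le1/\lambda$. We also have $V_j\ge(1/\lambda-1)P_j^2$. For $\lambda\le1$ this follows from $h(\lambda t_j)\ge1-\lambda$, and for $\lambda>1$ it follows from $V_j\ge0$. Summing over $l<j$, we obtain

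$$R_j+P_j^2\ge\frac1{2m^2}\sum_{l<j}t_lP_l^2+\sum_{l<j}\eta_l^2t_{l+1}(1-\lambda t_{l+1})P_l^2 .$$

By continuity, this also holds at $\lambda=0$. Each term of the last sum has a nonnegative integral by (11), so integration proves (18).

*Proof of assertion (ii).* Put

$$b_r=(4/3)^r\quad(r\ge0),\qquad T_0=27,\qquad T_r=(4+r)/b_r\quad(r\ge1).$$

Set $j_0=0$. Given $j_r$, let $j_{r+1}$ be the smallest index $j\le J$ such that $\sum_{l=j_r+1}^{j-1}t_l\ge T_r$, if such an index exists. Note that $j_{r+1}\ge j_r+2$. We prove by induction that, whenever $j_r$ is defined,

$$\rho_j>b_r\quad\text{for } j_r\le j\le J,\qquad\text{and hence}\qquad t_l<1/b_r\quad\text{for } j_r<l\le J. \tag{20}$$

For $r=0$ this is assertion (i). Assume (20) up to $r$, and let $j_{r+1}\le j\le J$. We claim that

$$\frac1{m^2}\sum_{l<j}t_lP_l^2\ge27P_j^2\qquad\text{for } 0\le\lambda\le\tfrac32b_r. \tag{21}$$

For $\lambda\le1$ this holds because $P_l^2\ge P_j^2$ for $l<j$ and $\sum_{l<j}t_l\ge T_0$.

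For $\lambda>1$, choose $p\le r$ such that $b_p\le\lambda\le\frac32b_p$. If $j_p<l<j$, then $b_pt_l<1$, and we have

$$(1-\lambda t_l)^2\le4^{-b_pt_l}.$$

Indeed, the left side is at most $e^{-2b_pt_l}$ when $\lambda t_l\le1$, and at most $1/4$ when $1<\lambda t_l\le3/2$. With $\sigma_l=t_l+\dots+t_{j-1}$, it follows that $P_l^2\ge4^{b_p\sigma_l}P_j^2$. Since $\sigma_{j_p+1}\ge T_p$ and $b_pT_p\ge4+p$, we also have

$$\frac1{\lambda^2}\sum_{l=j_p+1}^{j-1}t_l\,4^{b_p\sigma_l}\ \ge\ \frac{4}{9b_p^2}\int_0^{T_p}4^{b_p\sigma}\,d\sigma\ \ge\ \frac{4\,(4^{4+p}-1)}{9\,b_p^3\ln4}\ \ge\ \frac{4\cdot255}{9\ln4}\ >\ 27,$$

where we used $b_p^3\le4^p$. This proves (21).

Suppose that $\rho_j\le b_{r+1}=\frac43b_r$. By Markov's inequality, the measure $P_j^2\,d\nu$ gives mass at most $8G_j/9$ to $(\frac32b_r,\infty)$, and thus at least $G_j/9$ to $[0,\frac32b_r]$. Then (18) and (21) yield $3G_j\le4D_j+2G_j$. This contradicts (17), since $j\ge2$. Hence (20) holds for $r+1$.

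Since $\rho_J$ is finite, there is a last index $r^*$ for which $j_{r^*}$ is defined. By construction, $\sum_{l=j_{r^*}+1}^{J-1}t_l<T_{r^*}$. For $r<r^*$, the minimality of $j_{r+1}$ and (20) give

$$\sum_{l=j_r+1}^{j_{r+1}}t_l<T_r+\frac2{b_r}.$$

Adding these inequalities to $t_0=1$, we conclude that

$$\sum_{l<J}t_l<1+27+\sum_{r\ge1}(4+r)\Big(\frac34\Big)^r+2\sum_{r\ge0}\Big(\frac34\Big)^r=1+27+24+8=60.\qquad\square$$

### Proof of Proposition 5

Index the coordinates by $l=0,\dots,N+1$. For $K>1$, let $f(x)=\frac12\sum_lK^lx_l^2$. Choose $z_0$ so that the components of $g_0$ satisfy $g_{0,l}^2=K^{-l^2-l/2}$. Then $f(z_0)\to1/2$ as $K\to\infty$.

Let $\rho_j$ be the Rayleigh quotient of $g_j$, so that $t_0=1/\rho_0$ and $t_{j+1}=1/\rho_j$. We write $a^+=\max\{a,0\}$, and $a\sim b$ when $a/b\to1$ as $K\to\infty$. We prove by induction that $\rho_j\sim K^j$ for $j=0,\dots,N+1$.

Suppose this holds for all indices smaller than $j$. Then $1/t_i\sim K^{(i-1)^+}$ for $i<j$, and hence

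$$g_{j,l}^2=g_{0,l}^2\prod_{i<j}(1-t_iK^l)^2=O\big(K^{E_j(l)}\big),\qquad E_j(l)=-l^2-\frac l2+2\sum_{i<j}\big(l-(i-1)^+\big)^+ .$$

For $l=j$ we have $t_iK^j\to\infty$ for every $i<j$, so that $g_{j,j}^2\sim K^{E_j(j)}$. Furthermore,

$$E_j(l+1)-E_j(l)=-2l-\tfrac32+2\min\{j,l+2\}.$$

This difference is at least $1/2$ for $l<j$, and at most $-3/2$ for $l\ge j$. The term $l=j$ therefore dominates both $\sum_lg_{j,l}^2$ and $\sum_lK^lg_{j,l}^2$. Thus $\rho_j\sim K^j$, which completes the induction.

For $j\ge1$, direct summation gives $E_j(j)=5j/2-2$. Consequently,

$$f(z_j)\ge\frac{g_{j,j}^2}{2K^j}\sim\frac12K^{3j/2-2}.$$

The right side tends to infinity for each $j=2,\dots,N+1$, so the assertion holds for all sufficiently large $K$. $\square$
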